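# How Many Bits Does Interpolation Need? Near-Optimal Information Complexity for Every VC Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression can explain generalization only if accurate learners can in fact be compressed. For a class of VC dimension $d$, Haghifam, Dziugaite, Moran and Roy conjectured that some learner fits realizable data while retaining $O(d)$ bits about its $n$ training examples, as measured by conditional mutual information (CMI). The best published bound for general classes is $O(d\log n)$. The recent $O(d)$ bound of Hanneke and Wang covers only the losses on a supersample, not the classifier itself. We prove that every VC class has a learner with zero training error whose entire output has CMI $O(d(\log\log n)^2)$, on every realizable supersample. This establishes the conjecture up to a squared doubly logarithmic factor. The learner gives each example a secret random budget of mistakes and takes a majority of $O(\log\log n)$ hypotheses. We also prove that no vote over a bounded number of hypotheses from the class can achieve the conjectured bound, or any bound depending on $d$ alone.

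## 1 Introduction

A model that retains few bits about its training set generalizes. This principle underlies the PAC-MDL bound [1], transductive PAC-Bayes bounds [2, 3], and the CMI framework [4]. Yang et al. [5] recently asked which notion of compression explains generalization and proposed the prequential regret. Their bounds require a prior that does not depend on the train/test split. They obtain one by encoding the split itself, which costs nearly $2n$ bits when both halves have size $n$.

This raises a more basic question: how many bits about the split must an interpolating model contain? A learner that fits its data and retains $I$ bits has expected risk at most $I/n$. The optimal risk for VC dimension $d$ is $\Theta(d/n)$. Compression therefore accounts fully for realizable learning only if $O(d)$ bits suffice.

Steinke and Zakynthinou obtained $O(d\log n)$ [4] and posed the removal of the logarithm as an open problem [6]. Haghifam et al. showed that proper learners cannot remove it. They conjectured that improper learners achieve CMI $O(d)$ with expected training error $O(d/n)$ [7, Conjecture 2]. Hanneke and Wang [8] proved the analogous statement for *evaluated* CMI, which counts only the information in the losses on the supersample, and left the question for CMI open. The difference matters for a theory of model compression, because a classifier can reveal much more through its predictions elsewhere.

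**Contributions.** We prove three results.

- We prove an information inequality for nested random subsamples. Information acquired at sampling rate $p$ is discounted by a factor of order $\log(e/p)$, simultaneously over many rates (Section 3).
- We construct, for every VC class, an interpolating learner with CMI $O(d(\log\log n)^2)$ (Section 4). The same quantity bounds the code length of the classifier and its PAC-Bayes complexity, with no separate charge for the split (Section 5).
- We show that votes over any fixed number of hypotheses can require unbounded CMI at bounded VC dimension, even when the voters and the voting rule depend arbitrarily on the data (Section 6).

**Related work.** Sample compression of size $k$ gives CMI $O(k\log n)$ [4], so this reduction retains the logarithm even with the new schemes of size $O(d^2\log^2 d)$ [9]. Stable compression gives $O(k)$ [10], but this settles the conjecture only for classes with stable schemes of size $O(d)$.

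Our learner uses the well-ordering of [4]. Adding violated constraints to a random sample goes back to Clarkson [11], and sampling according to past mistakes comes from boosting [12]. Proposition 3.1 is a multiscale relative of strong data processing and hypercontractivity inequalities [13], which were studied for the erasure channel in [14]. Its tensorization step is the standard one. Blanc [15] used subsampling to control mutual information in adaptive data analysis. Our lower bound builds on the Ramsey arguments for thresholds in [16, 17].

**Organization.** Section 2 defines CMI and recalls the logarithmic bound. Section 3 states the subsampling inequality, and Section 4 presents the learner. Section 5 derives the consequences for coding and generalization, and Section 6 gives the lower bound. Appendix A contains the proofs.

## 2 Preliminary: Information Relative to a Supersample

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$. A collection of labeled examples is *realizable* if some $h\in\mathcal H$ fits all of them. A distribution is realizable if some $h\in\mathcal H$ has zero risk. Information is measured in nats unless stated otherwise.

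**Definition 2.1 (CMI [4]).** A *supersample* is an array $z=(z_{i,u})_{i\in[n],u\in\{0,1\}}$ of labeled examples. A uniform $U\in\{0,1\}^n$ selects the training set $z_U=(z_{i,U_i})_{i\in[n]}$. For a randomized learner $\mathcal A$, set
$$\mathrm{CMI}_z(\mathcal A)=I(\mathcal A(z_U);U),\qquad \mathrm{CMI}_D(\mathcal A)=\mathbb E_{z\sim D^{n\times2}}\,\mathrm{CMI}_z(\mathcal A).$$

Our upper bound holds for each fixed realizable $z$, where all random variables take finitely many values. When averaging over $z$, we make the usual assumption that the learner and its loss are measurable.

Fix a well-ordering of $\mathcal H$. For a realizable collection $F$, let $\operatorname{first}(F)$ be the first hypothesis that fits $F$. Define the increasing concave function
$$\psi(m)=d\ln\bigl(e(1+m/d)\bigr).$$
The following is the counting argument of [4], with some constraints held fixed.

**Lemma 2.2.** *Let $F_0\cup E$ be realizable, with $E$ finite. As $F$ ranges over the subsets of $E$, the hypothesis $\operatorname{first}(F_0\cup F)$ takes at most $e^{\psi(|E|)}$ values.*

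Taking $E$ to be the whole supersample gives the known $O(d\log n)$ bound.

## 3 Secret Subsampling Discounts Information

Suppose a learner consults each training example with a small probability $p$ and keeps its choices secret. Singling out one consulted example takes about $\log(1/p)$ bits, yet reveals only one bit of $U$. We show that this exchange rate holds for arbitrary outputs and for many rates at once.

Let $0<p_0<\dots<p_J=1$. Draw $s_1,\dots,s_n\in\{0,\dots,J\}$ independently of each other and of $U$, with $\Pr(s_i\le j)=p_j$. Define
$$\tau_j(u,s)=\begin{cases}(u,s)&s\le j,\\ \bot&s>j,\end{cases}\qquad T_j=\bigl(\tau_j(U_i,s_i)\bigr)_{i\in[n]}.$$
Thus $T_j$ records a subsample of rate $p_j$. It determines $T_{j-1}$, and $T_{-1}$ is constant.

**Proposition 3.1 (Multiscale subsampling inequality).** *Let $\Gamma=1+\sum_{j=0}^J\sqrt{ep_j}$. For every finite-valued random variable $W$ jointly distributed with $(U,s)$,*
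$$I(W;U)\le4\Gamma\sum_{j=0}^J\frac{I(W;T_j\mid T_{j-1})}{\ln(e/p_j)}.\tag{1}$$

## 4 Mistake Budgets Bound the Information of an Interpolating Classifier

**The conceptual gap.** Training on a subsample of rate $n^{-1/2}$ earns a discount of order $\log n$, but it leaves training errors. Training on every example removes the errors and loses the discount. We interpolate between the two by consulting an example at a high rate only after it has been misclassified many times. Few examples reach that stage, so Lemma 2.2 can be applied to a small set exactly when the discount is small.

**Setup.** For $n\ge d$, put
$$J=\bigl\lceil\log_2\ln(16n/d)\bigr\rceil,\qquad p_j=\exp(1-2^{J-j}),\qquad R=2J+1.\tag{2}$$
On a realizable training set, the learner $\mathcal A$ proceeds as follows.

1. Give example $i$ an independent secret *budget* $s_i\in\{0,\dots,J\}$, with $\Pr(s_i\le j)=p_j$.
2. For $t=1,\dots,R$, call example $i$ *active* if at least $s_i$ of $h_1,\dots,h_{t-1}$ misclassify it. Let $h_t$ be the first hypothesis that fits all active examples.
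3. Output the majority vote of $h_1,\dots,h_R$.

**Theorem 4.1 (Interpolation with near-optimal information).** *For every class of VC dimension $d\ge1$ and every $n\ge d$, the learner $\mathcal A$ fits every realizable training set of size $n$ with probability one. For every realizable supersample $z$,*
$$\mathrm{CMI}_z(\mathcal A)\le I(h_1,\dots,h_R;U)\le400\,d\,\bigl\lceil\log_2\ln(16n/d)\bigr\rceil^2.$$

Interpolation follows because example $i$ is misclassified at most $s_i\le J$ times. For the information bound, we show that each $h_t$ has entropy $O(d\ln(e/p_j)+dJ)$ given $T_{j-1}$ and the earlier hypotheses. By (1), each of the $R$ rounds then costs $O(dJ)$.

**Remark 4.2.** The learner makes $O(\log\log n)$ calls to an oracle for $\operatorname{first}$. The proof uses only the VC dimension of the error sets $\{(x,y):h(x)\ne y\}$. It therefore applies to multiclass classification with plurality voting, with $d$ taken to be that dimension.

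## 5 From Information to Code Length and Generalization

Consider the following transmission problem. Alice and Bob share the labeled supersample and a source of randomness, but only Alice knows the split. She must send Bob the trained classifier as a function on all of $\mathcal X$.

**Corollary 5.1.** *Let $\mathcal A$ and $J$ be as in Section 4, and let $z$ be realizable.*

*(i) (Code length.) Alice can send Bob a classifier that, given $U$, has exactly the law of $\mathcal A(z_U)$, using $O(dJ^2)$ bits in expectation.*

*(ii) (PAC-Bayes complexity.) Let $\rho_S$ be the law of $\mathcal A(S)$. There is a prior $\pi_z$, independent of the split, with $\mathbb E_U\,\mathrm{KL}(\rho_{z_U}\|\pi_z)\le400dJ^2$.*

*(iii) (Population risk.) For every realizable $D$, the expected risk of $\mathcal A$ is at most $\mathrm{CMI}_D(\mathcal A)/(n\ln2)\le400dJ^2/(n\ln2)$.*

**Remark 5.2.** The optimal rate $\Theta(d/n)$ is known by other methods. Part (iii) shows that compression of the whole classifier recovers it within a factor $O(J^2)$. The first inequality in (iii), due to [4], holds for every interpolating learner. The minimax risk lower bound therefore implies that the linear dependence on $d$ in Theorem 4.1 is necessary.

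## 6 Small Votes Cannot Attain the Conjectured Bound

A majority of three empirical risk minimizers has optimal expected risk [18]. A suitable majority of five such predictors has optimal evaluated CMI [8]. One might hope that a carefully chosen constant number of voters also gives optimal CMI. We show that it does not.

A *$k$-vote learner* outputs a function $x\mapsto\Phi(h_1(x),\dots,h_k(x))$, where $h_i\in\mathcal H$ and the Boolean rule $\Phi$ satisfies $\Phi(0,\dots,0)=0$ and $\Phi(1,\dots,1)=1$. The voters and the rule may depend on the data and on private randomness. Only the resulting function is revealed.

**Theorem 6.1 (Lower bound for votes).** *For all integers $k,M\ge1$, there is a finite class whose VC dimension is $O(\log(2k))$, with a constant independent of $M$, such that the following holds for all sufficiently large $n$. If a $k$-vote learner makes at most $M$ training mistakes in expectation under every realizable distribution, then its $\mathrm{CMI}_D$ is at least $M$ for some realizable $D$.*

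**Remark 6.2.** For $k=1$, unboundedness was proved in [7] from the suboptimal risk of proper learners. That argument is unavailable for $k\ge3$. Here we force the voters to traverse a tree and to disclose a constant amount of information at every depth. The lower bound depends on the restriction to votes, since unrestricted learners can fit our hard distributions with a constant function.

## 7 Conclusion

Every VC class can be interpolated by a classifier that retains $O(d(\log\log n)^2)$ bits about which examples it was trained on. Compression of the model thus recovers the optimal realizable learning rate up to a squared doubly logarithmic factor.

**Limitations and future work.** We do not prove the conjectured $O(d)$ bound. Theorem 6.1 shows that a proof by voting over $\mathcal H$ would need $2^{\Omega(d)}$ voters, but it does not refute the conjecture. Our upper bound concerns a specific learner on realizable data, and its constants are not optimized. It makes no claim about networks trained by gradient descent or about their prequential regret.

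## A Proofs

### A.1 Proof of Lemma 2.2

Suppose $h=\operatorname{first}(F_0\cup F)$ and $h'=\operatorname{first}(F_0\cup F')$ have the same error pattern on $E$. Then each fits the constraints that define the other, so $h=h'$. With $m=|E|$, the Sauer–Shelah lemma bounds the number of patterns by
$$\sum_{i\le d}\binom mi\le\binom{m+d}d\le e^{\psi(m)}.\qquad\square$$

### A.2 Proof of Proposition 3.1

Write $\Lambda_j=\ln(e/p_j)$ and $a_j=4\Gamma/\Lambda_j$, so that $a_0\le\dots\le a_J$. We prove an inequality for one row and then tensorize it.

*Step 1: One row.* Let $P$ be the law of $(U_1,s_1)$, and let $Q$ be any law on the same set. Let $K_j$ be the KL divergence of the law of $\tau_j(u,s)$ under $Q$ from its law under $P$. In particular, $K_{-1}=0$. Put
$$\sigma=2u-1,\qquad v_j=\mathbb E_Q[\sigma\mathbf 1\{s=j\}],\qquad w_j=\max\{Q(s=j),\sqrt{ep_j}\}.$$
Then $|v_j|\le w_j$ and $\sum_jw_j\le\Gamma$.

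By the chain rule, $K_j-K_{j-1}$ equals $Q(s\ge j)$ times the divergence between the two laws of $\tau_j$ conditioned on $s\ge j$. Under $P$, the sign $\sigma$ is uniform and independent of $s$, and $P(s=j\mid s\ge j)\le p_j$. The Donsker–Varadhan inequality, with test function $\theta\sigma\mathbf 1\{s=j\}$, gives
$$K_j-K_{j-1}\ge\theta v_j-Q(s\ge j)\ln\bigl(1+p_j(\cosh\theta-1)\bigr)\ge\theta v_j-p_j(\cosh\theta-1).$$

Take $\theta=xb$, where $x=v_j/w_j\in[-1,1]$ and $b=\Lambda_j/2$. We have
$$\cosh(xb)-1\le x^2(\cosh b-1)\le x^2be^b/2,\qquad p_je^b=\sqrt{ep_j}\le w_j.$$
Therefore
$$K_j-K_{j-1}\ge bx^2w_j-\tfrac12bx^2w_j=\frac{\Lambda_j}4\,\frac{v_j^2}{w_j}.$$
Bounding KL divergence by $\chi^2$ divergence and applying Cauchy–Schwarz,
$$\mathrm{KL}(Q_u\|P_u)\le\Bigl(\sum_jv_j\Bigr)^2\le\Gamma\sum_j\frac{v_j^2}{w_j}\le\sum_ja_j(K_j-K_{j-1}).$$
Summation by parts turns this into
$$\mathrm{KL}(Q_u\|P_u)+\sum_{j<J}(a_{j+1}-a_j)K_j\le a_JK_J,\tag{3}$$
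in which all coefficients are nonnegative.

*Step 2: Tensorization.* The rows $\omega_i=(U_i,s_i)$ are independent. Hence, for any function $g$,
$$I\bigl(W;(g(\omega_i))_{i\le n}\bigr)=\sum_iI\bigl(W,(g(\omega_{i'}))_{i'<i};\,g(\omega_i)\bigr)\le\sum_iI\bigl(W,\omega_{<i};\,g(\omega_i)\bigr).\tag{4}$$
Equality holds when $g=\tau_J$, the identity.

Apply (3) to the conditional law of $\omega_i$ given $(W,\omega_{<i})$, take expectations, and sum over $i$. Using (4) on the left and its equality case on the right, we obtain
$$I(W;U)+\sum_{j<J}(a_{j+1}-a_j)I(W;T_j)\le a_JI(W;T_J).$$
Since $I(W;T_j)-I(W;T_{j-1})=I(W;T_j\mid T_{j-1})$, this rearranges to (1). $\square$

### A.3 Proof of Theorem 4.1

Fix a realizable $z$ and let $W=(h_1,\dots,h_R)$. The parameters (2) satisfy $J\ge2$ and $\Lambda_j:=\ln(e/p_j)=2^{J-j}$. Moreover,
$$\Gamma\le1+\sum_{r\ge0}e^{1-2^{r-1}}<4.25,$$
so $4\Gamma\le17$.

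*Step 1: Interpolation.* Once example $i$ has been misclassified $s_i$ times, it is active in all later rounds and is never misclassified again. At most $s_i\le J$ of the $2J+1$ voters err on it, so the majority is correct.

*Step 2: A crude entropy bound.* Each $h_t$ is $\operatorname{first}(F)$ for a subcollection $F$ of $z$. By Lemma 2.2, $W$ takes finitely many values and
$$H(W)\le R\,\psi(2n)\le Rd\ln(16n/d)\le Rd\,2^J.\tag{5}$$

*Step 3: Few examples are misclassified often.* For a sequence $w$ of hypotheses and $1\le j\le J$, let $E_j(w)\subseteq[n]\times\{0,1\}$ be the set of positions of $z$ misclassified by at least $j$ entries of $w$. This includes positions outside the training set.

Fix a possible value $w$ of $W$, and let $c_i\in\{0,1,2\}$ count the positions of $E_j(w)$ in row $i$. By Step 1, the event $W=w$ implies that no row has both $(i,U_i)\in E_j(w)$ and $s_i\le j-1$. Since the rows are independent,
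$$\Pr(W=w)\le\prod_i\Bigl(1-\frac{c_ip_{j-1}}2\Bigr)\le\exp\Bigl(-\frac{p_{j-1}|E_j(w)|}2\Bigr).$$
Taking logarithms and averaging over $w$ gives
$$\mathbb E|E_j(W)|\le\frac{2H(W)}{p_{j-1}}\le\frac{2Rd\,2^J}{p_{j-1}}.\tag{6}$$

*Step 4: Entropy given a subsample.* Fix $1\le j\le J$ and a round $t$, and condition on $T_{j-1}$ and $h_{<t}$. The active examples with $s_i\le j-1$ are then determined. Every other active example has already been misclassified at least $s_i\ge j$ times, so its position lies in $E_j(h_{<t})$. This set is also determined, and it is contained in $E_j(W)$.

By Lemma 2.2, $h_t$ has at most $\exp\psi(|E_j(h_{<t})|)$ possible values under this conditioning. Jensen's inequality and (6) now give
$$H(h_t\mid h_{<t},T_{j-1})\le\psi\bigl(\mathbb E|E_j(W)|\bigr)\le d\ln\frac{3eR\,2^J}{p_{j-1}}\le d(2\Lambda_j+3J).$$
The last step uses $\Lambda_{j-1}=2\Lambda_j$ and $\ln(3R\,2^J)\le3J$. Summing over $t$,
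$$I(W;T_j\mid T_{j-1})\le H(W\mid T_{j-1})\le Rd(2\Lambda_j+3J).\tag{7}$$
By (5), this also holds for $j=0$.

*Step 5: Summing over rates.* We have $\sum_j1/\Lambda_j\le2$. Proposition 3.1 and (7) yield
$$I(W;U)\le17Rd\sum_{j=0}^J\Bigl(2+\frac{3J}{\Lambda_j}\Bigr)\le17d(2J+1)(8J+2)\le400\,dJ^2,$$
where the last inequality uses $J\ge2$. The output is a function of $W$, so data processing completes the proof. $\square$

### A.4 Proof of Corollary 5.1

Let $f=\mathcal A(z_U)$.

(i) The strong functional representation lemma [19] provides a random variable $V$, independent of $U$, and a function $g$ such that $(U,g(U,V))$ has the law of $(U,f)$. In bits, it guarantees
$$H(g(U,V)\mid V)\le I(f;U)+\log_2(I(f;U)+1)+4.$$
Alice and Bob share $V$, and Alice sends $g(U,V)$ with a Huffman code for its conditional law given $V$.

(ii) For $\pi_z=\mathbb E_U\rho_{z_U}$, the expected divergence equals $I(f;U)$.

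(iii) Since $f$ interpolates, it determines $U_i$ in every row containing an example that it misclassifies. Let $G$ be its number of mistakes on the unselected examples. Then $H(U\mid f)\le(n-\mathbb EG)\ln2$, so $I(f;U)\ge(\ln2)\,\mathbb EG$. Averaged over $z\sim D^{n\times2}$, the quantity $\mathbb EG/n$ is the expected risk. $\square$

### A.5 Proof of Theorem 6.1

We first construct increasing sequences in which neighboring entries are nearly indistinguishable. Write $X_{-j}$ for the sequence obtained from $X$ by deleting its $j$th entry.

**Lemma A.1.** *For every $N\ge2$ and $\eta>0$, there are an integer $r$ and a random sequence $X_1<\dots<X_N$ in $[r]$ such that*
$$\sum_{j<N}\mathrm{TV}(X_{-j},X_{-(j+1)})\le\eta.$$

*Proof.* Let $g_1,\dots,g_{N-1}$ be $[0,1]$-valued functions on the $(N-1)$-subsets of $[r]$. Color each subset by the vector $(\lfloor Ng_j/\eta\rfloor)_{j<N}$. For $r$ large in terms of $N$ and $\eta$, Ramsey's theorem gives an $N$-set $X$ whose $(N-1)$-subsets all have the same color. This set satisfies
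$$\sum_j\bigl(g_j(X_{-j})-g_j(X_{-(j+1)})\bigr)\le\eta.$$
By the minimax theorem, a single distribution over $X$ satisfies this in expectation for all choices of the $g_j$. Maximizing over the $g_j$ proves the lemma. $\square$

*Step 1: The class.* Let $L=9M$. We build a tree with levels $V_0,\dots,V_L$, where $V_0$ contains only the root.

Given $V_l$ with $l<L$, call a nonempty subset of $V_l$ of size at most $k$ a *group*. Let $G_l$ be the number of groups, and let $g_l$ be the number containing a given node. Put
$$\lambda_l=100MLG_l,\qquad m_l=100LG_l\lambda_l^2,\qquad N_l=2m_lg_l,\qquad\eta_l=\frac1{10kL|V_l|}.$$
Take $r_l$ from Lemma A.1 for $(N_l,\eta_l)$, and set $V_{l+1}=V_l\times[r_l]$.

The hypotheses are the leaves $h=(a_0,\dots,a_{L-1})$. The domain has two kinds of points.

- A *depth-$l$ point*, for $l<L$, is a group $A\subseteq V_l$ together with an interval $(\alpha_v,\beta_v]$, with endpoints in $[r_l]$, for each $v\in A$. The leaf $h$ labels it $1$ exactly when its depth-$l$ ancestor $v$ lies in $A$ and $a_l\notin(\alpha_v,\beta_v]$.
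- A *marker* is a set $B$ of at most $k$ leaves, possibly empty. The leaf $h$ labels it $1$ exactly when $h\in B$.

Consider any $q$ domain points. Mark the root and the at most $kq$ nodes that these points mention. The pattern of $h$ on the points is determined by its deepest marked ancestor, possibly $h$ itself, and by the position of its next coordinate among at most $2q$ endpoints. There are thus at most $(kq+1)(2q+1)$ patterns, and the VC dimension is $O(\log(2k))$.

*Step 2: The output reveals its voters.* In a $k$-vote $f$, merge repeated voters and delete those on which the rule does not depend. At least one voter remains, and the rule still respects unanimity. A leaf $h$ is a remaining voter exactly when $f(B\cup\{h\})\ne f(B)$ for some marker $B$ with $|B|<k$. From now on, "voters" means these leaves. They are determined by $f$, and we list them lexicographically.

*Step 3: A random realizable distribution.* For each $l<L$ and $v\in V_l$, draw an independent sequence $X^v$ from Lemma A.1. For each group $A\subseteq V_l$, create $m_l$ *names* $(l,A,i)$, with $i\in[m_l]$.

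For each $v\in V_l$, list in a fixed order the $N_l/2$ names whose groups contain $v$. The $b$th name *owns* the indices $b$ and $N_l/2+b$ of $X^v$. Its interval at $v$ is $(X^v_b,X^v_{N_l/2+b}]$. Each name thereby defines a distinct depth-$l$ point.

Let $n\ge50(\sum_l\lambda_lG_l)^2$. The distribution $D$ gives each of these depth-$l$ points mass $\lambda_l/(nm_l)$ and puts the remaining mass on the empty marker. All labels are $0$. The path that leaves each visited $v\in V_l$ through the coordinate $X^v_{N_l/2+1}$ has zero risk, so $D$ is realizable.

Draw $Z\sim D^{n\times2}$ by sampling names, or the empty marker, independently of the sequences $X^v$. Let $f$ be the learner's output on $Z_U$.

Call a voter *interior at depth $l$* if $X^v_j<a_l\le X^v_{j+1}$ for some $j$, where $v$ is its depth-$l$ ancestor. Its *neighbors* are the examples that own the indices $j$ and $j+1$.

*Step 4: Likely events.* The following probabilities include the draw of $D$.

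(a) *No named example occurs twice in $Z$, and no row contains two named examples.* By a union bound, this fails with probability at most
$$\sum_l\frac{2G_l\lambda_l^2}{m_l}+\frac{(\sum_l\lambda_lG_l)^2}{n}\le0.04.$$

(b) *At every depth, some voter is interior.* The number of training examples from a depth-$l$ group is binomial with mean $\lambda_l$. By Chebyshev's inequality, every group has at least $\lambda_l/2\ge50M$ training examples, except with probability at most $\sum_l4G_l/\lambda_l\le0.04$.

Suppose no voter is interior at depth $l$, and let $A$ be the group of the voters' depth-$l$ ancestors. Every voter labels every example of $A$ with $1$, and hence so does $f$. By Markov's inequality, $f$ makes $50M$ or more training mistakes with probability at most $0.02$. So (b) fails with probability at most $0.06$.

(c) *Whenever a voter is interior, one of its neighbors is a training example.* Fix $v\in V_l$, an index $j$, and a position in the list of voters, padded to length $k$ by repetition. Condition on the training names, the learner's randomness, and all sequences other than $X^v$.

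If neither $j$ nor $j+1$ is owned by a training example, then the voter's coordinate $a_l$ is a function of $(X^v_i)_{i\notin\{j,j+1\}}$. The events $\{X^v_j<a_l\}$ and $\{X^v_{j+1}<a_l\}$ are then the same test, applied to $X^v_{-(j+1)}$ and $X^v_{-j}$ respectively. Hence
$$\Pr(X^v_j<a_l\le X^v_{j+1})\le\mathrm{TV}(X^v_{-j},X^v_{-(j+1)}).$$
Summing over indices, nodes and voters, (c) fails with probability at most $\sum_lk|V_l|\eta_l=0.1$.

We may therefore fix a distribution $D$ under which (a)–(c) hold together with probability at least $0.8$.

*Step 5: Information.* With $D$ fixed, Step 2 shows that the intersection $\mathcal E$ of (a)–(c) is an event about $(Z,f,U)$.

Replace $U$ by an independent uniform copy, and condition on a pair $(Z,f)$ satisfying (a) and (b). At each depth, choose the first interior voter. The neighbors of the chosen voters each occur at most once in $Z$, and those that occur lie in distinct rows. At each depth, some neighbor is selected with probability at most $3/4$, independently across depths. Thus $\mathcal E$ has probability at most $(3/4)^L$ under this product law.

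Data processing for KL divergence now gives
$$\mathrm{CMI}_D=\mathrm{KL}\bigl(P_{Z,f,U}\,\|\,P_{Z,f}\otimes P_U\bigr)\ge0.8\,L\ln\tfrac43-\ln2\ge M.\qquad\square$$
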